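# The Price of Certified Sampling for Bayesian Linear Regression with Spike-and-Slab Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a spike-and-slab posterior admits an efficient sampler that is accurate on every data set it agrees to process. For Gaussian designs with $n=p^\nu\le p^{3/4}$ we find a sharp threshold in the prior. Under a planted biclique conjecture, no such sampler can process typical data if the slab shrinks coefficients by less than $\sqrt{2\log(p/n^{2/3})}$ standard errors. Just above this level we construct one for the Laplace slab, with no condition on signal strength. For the diffuse and heavy-tailed slabs used for uncertainty quantification, the lower bound rules out efficient perfect simulation and rigorous convergence diagnostics for every $\nu<1$, even on pure noise.

## 1. Introduction

This paper is about when a draw from a variable selection posterior can be trusted on the data at hand. For a design $X\in\mathbb R^{n\times p}$, a response $y\in\mathbb R^n$ and a slab distribution $g$, the posterior is
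$$\pi(d\beta\mid X,y)\propto e^{-\frac12\|y-X\beta\|^2}\,\Pi(d\beta),\qquad \Pi=\big((1-q)\delta_0+q\,g\big)^{\otimes p}.\tag{1.1}$$
Efficiency will be assessed in the Gaussian model
$$X_{ij}\overset{iid}\sim\mathcal N(0,1/n),\qquad y=X\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),\qquad \|\beta^*\|_0\le k,\tag{1.2}$$
so coefficients are measured in standard errors.

Jiang [12] analyzes Gibbs and Stochastic Localization samplers for a posterior whose active coefficients follow (1.1), with $g=\mathcal N(0,\tau^2)$, $\tau\asymp p$ and $q\asymp p^{-1-\delta}$ in our units. Those guarantees assume that the posterior has contracted around a warm start. Later samplers [15, 16] assume that the data were generated by the Bayesian model. A user holding one data set cannot see whether these assumptions hold, or whether the sampler has missed a distant mode carrying all the mass. We therefore ask for the following guarantee.

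**Definition 1.1.** A randomized algorithm that either returns a vector or abstains is *$\zeta$-certified* if, for **every** $(X,y)$ and every Borel set $E\subset\mathbb R^p$,
$$\mathbb P(\text{output}\in E)\le\pi(E\mid X,y)+\zeta .$$

If such an algorithm abstains with probability $\zeta'$, its law is within $\zeta+\zeta'$ of the posterior in total variation. A perfect sampler stopped at a time limit is $0$-certified. A Markov chain with a convergence diagnostic is $\zeta$-certified if its output is $\zeta$-accurate given that the diagnostic passes. The question is whether a certified algorithm can run in polynomial time and rarely abstain under (1.2).

The answer depends on how much the slab shrinks. Let $h(t)=\int e^{-(t-x)^2/2}g(dx)$. If $x\sim g$ and we observe $t\sim\mathcal N(x,1)$, the posterior mean of $x$ is $t+(\log h)'(t)$.

**Assumption 1.2 (slab with bias $\lambda$).** For a constant $C_0$ and a sequence $\rho\to0$, we have $p^{-C_0}\le q\le\frac12$, $h(0)\ge p^{-C_0}$, and
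$$|(\log h)'(t)|\le\lambda+\rho|t|\quad\text{for all }t.$$

The Laplace slab $\frac\lambda2e^{-\lambda|x|}$ has bias $\lambda$. Cauchy and Student slabs of scale $1\le\tau\le p^{O(1)}$ have bias $O(1)$. Gaussian slabs with $\tau\to\infty$ and $\tau\le p^{O(1)}$, including that of [12], have bias $0$.

For $n=p^\nu$ with $\nu\le3/4$, we show that the critical bias is
$$\lambda_*=\sqrt{2\log\big(p/n^{2/3}\big)}.$$
Above it, the Laplace slab has an efficient certified sampler for every signal of sparsity polynomially below $n^{2/3}$. Below it, assuming that planted bicliques are hard to detect, no slab has one, even when $\beta^*=0$. For slabs of bounded bias the impossibility extends to all $\nu<1$.

### 1.1 Related Literature

Polynomial-time sampling for $p\gg n$ was proved under signal strength conditions in [22]. Kumar, Sarkar, Tian and Zhu removed those conditions for signals drawn from the prior, first for $n\gtrsim k^3\,\mathrm{polylog}\,p$ [15] and then for $n\gtrsim k^{3/2}\log^2p+k\log^3p$ [16]. These guarantees hold with high probability over the data. Our lower bound shows that they cannot be turned into certificates once $\tau\to\infty$. The measure decomposition of Montanari and Wu [18], which builds on [2], rests on a checkable spectral condition but needs $n\gtrsim p$. We use it as a subroutine. Perfect simulation [19] has been developed for variable selection with special designs, for example in [11].

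Convergence diagnostics are hard for worst-case Markov chains [3]. Our lower bound concerns a standard posterior on typical data. It follows the quiet planting strategy of [1], which Kunisky [17] applied to Ising samplers. Certifying restricted isometry of order $k$ is believed hard for $n\ll k^2$ [9, 21], and related gaps affect estimation with ill-conditioned designs [5, 13]. Those barriers concern a sufficient condition or a different task, and they vanish for small $k$, whereas ours persists at $k=0$. The hardness assumption, and the idea of spreading a planted row across its block, come from Brennan and Bresler [4].

### 1.2 Notation & Outline

Write $L=\log p$. Limits are taken as $p\to\infty$, and "w.h.p." means with probability $1-o(1)$. The symbol $\lesssim$ hides constants that depend only on fixed parameters. $X_j$ is a column of $X$, $X_A$ is a set of columns, and $\|\cdot\|$ is the Euclidean or operator norm. We work in real arithmetic, and treat one-dimensional Gaussian integration and sampling, the Lasso, and semidefinite programs as polynomial-time operations.

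We use a standard fact about (1.2) [20]: if $aL=o(n)$, then w.h.p.
$$\max_{|A|\le a}\|X_A^\top X_A-I\|\lesssim\sqrt{aL/n}.\tag{1.3}$$

Section 2 constructs the sampler. Section 3 proves the lower bound and derives the threshold.

## 2. (Certified) Sampler for the Laplace Slab

In this section $g$ is Laplace with $\lambda^2=2\kappa L$ for a fixed $\kappa>0$, $p^{-C_0}\le q\le1/p$, and $p$ is large. Each coordinate has prior proportional to
$$\mu(dx)=\delta_0(dx)+w\,e^{-\lambda|x|}dx,\qquad w=\frac{q\lambda}{2(1-q)}\le1 .$$
Set $V=8\lambda^2+4\log(96/q)\asymp L$. Restricting the integral to $|s|\le1/\lambda$ gives
$$w\int e^{-s^2-\lambda|s|}ds\ge\frac{w}{4\lambda}\ge\frac q8.\tag{2.1}$$

### 2.1 Warm-up: Nearly Orthogonal Columns

**Lemma 2.1.** For $d\in[1,2]$ and $t\in\mathbb R$, the law $\mu_{d,t}\propto e^{tx-dx^2/2}\mu(dx)$ has variance at most $V$.

*Proof.* Let $f(t)=\log\int e^{tx-dx^2/2-\lambda|x|}dx$. This function is even and convex, and $f''\le1$ by strong log-concavity. Hence $f(0)\le f(t-f'(t))\le f(t)-f'(t)^2/2$. The slab has probability $s=we^f/(1+we^f)$, and $we^{f(0)}\ge q/8$ by (2.1). The variance is therefore
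$$sf''+s(1-s)f'^2\le1+f'^2\min\Big\{1,\frac8qe^{-f'^2/2}\Big\}\le1+2\log\frac8q\le V.\qquad\square$$

Fix $A\subset[p]$. Let $P$ project onto the span of $X_A$, and put $P^\perp=I-P$. For $x\in\mathbb R^n$ define
$$F(x)=\log\int e^{-\frac12\|Px-X_Au\|^2}\mu^{\otimes A}(du),$$
and let $\pi_x$ be the corresponding law of $u$. It is the posterior for response $x$ when only the columns in $A$ are available.

**Lemma 2.2.** Suppose $\|X_A^\top X_A-I\|\le1/(4V)$. Then for every $x$:

1. $\pi_x$ can be sampled to total variation error $\zeta$ in time polynomial in $n$, $p$, $\log(1/\zeta)$ and $\log(2+\|x\|)$;
2. $\mathrm{Cov}_{\pi_x}(X_Au)\preceq4VI$, and so $\nabla^2F\preceq4VI$;
3. $\mathbb E_{\pi_x}\|X_Au-Px\|^2\le V|A|$, and so $\|\nabla F\|\le\sqrt{V|A|}$.

*Proof.* We use the decomposition of [2, 18]. Put $d=1+1/(4V)$ and $H=dI-X_A^\top X_A$, so that $0\preceq H\preceq I/(2V)$. Draw $u\sim\pi_x$ and then $\varphi\sim\mathcal N(H^{1/2}u,I)$. Given $\varphi$, the coordinates $u_i$ are independent with laws $\mu_{d,t_i}$, where $t=X_A^\top x+H^{1/2}\varphi$. Let $\Gamma\preceq VI$ be the diagonal matrix of their variances.

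The negative log-density of $\varphi$ has Hessian $I-H^{1/2}\Gamma H^{1/2}$, which lies between $I/2$ and $I$. Such a density is sampled in the stated time by the Metropolis-adjusted Langevin algorithm, started near the mode found by gradient descent [10]. Drawing $u$ given $\varphi$ proves (1).

The law of $\varphi$ has Poincaré constant at most $2$, and $\mathbb E[u\mid\varphi]$ has Jacobian $\Gamma H^{1/2}$. So $\mathrm{Cov}(u)\preceq(V+2V^2\|H\|)I\preceq2VI$. Since $\|X_A\|^2\le2$ and $\nabla^2F=\mathrm{Cov}(X_Au)-P$, this proves (2).

For (3), write $Px=X_A\hat u$ and $Q=\|X_A(u-\hat u)\|^2$. Then $\frac12\|u-\hat u\|^2\le Q\le2\|u-\hat u\|^2$, and $\|u\|_1$ is within $\|u-\hat u\|_1$ of $\|\hat u\|_1$. Using $-s^2/8+\lambda|s|=2\lambda^2-(|s|-4\lambda)^2/8$ and (2.1),
$$\int e^{-Q/4}d\mu^{\otimes A}\le e^{-\lambda\|\hat u\|_1}\big(12e^{2\lambda^2}\big)^{|A|},\qquad\int e^{-Q/2}d\mu^{\otimes A}\ge e^{-\lambda\|\hat u\|_1}(q/8)^{|A|}.$$
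Jensen's inequality gives $\mathbb EQ\le4\log\mathbb Ee^{Q/4}\le V|A|$. Finally, $\nabla F=\mathbb E[X_Au]-Px$. $\square$

**Remark 2.3.** If $n\ge CpL^2$, the hypothesis holds w.h.p. for $A=[p]$, and part (1) is already a certified sampler. The proofs of Lemma 2.1 and part (1) also apply to Gaussian slabs with $1\le\tau\le p^{O(1)}$, again with $V\asymp L$.

### 2.2 A Certificate Against Hidden Modes

When $p\gg n$ we must also control the coordinates outside $A$. For $v$ supported on $A^c$, integrating out $u$ leaves the likelihood $Z(v)$, where
$$\log Z(v)=-\tfrac12\|P^\perp(y-Xv)\|^2+F(y-Xv).$$
Let $\bar r=y-\mathbb E_{\pi_y}[X_Au]=P^\perp y-\nabla F(y)$ be the mean residual. Fix $\eta\in(0,\frac1{10}]$ and consider three conditions on the data.

* **(C1)** $\|X_A^\top X_A-I\|\le1/(4V)$ and $\max_j\|X_j\|\le2$.
* **(C2)** Some symmetric $W$ with $\max_{i,j}|W_{ij}|\le\dfrac{\eta^2\lambda^2}{4V|A|}$ satisfies $X_{A^c}^\top\big(P-\frac1{4V}P^\perp\big)X_{A^c}\preceq W$.
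* **(C3)** $\max_{j\notin A}|X_j^\top\bar r|\le(1-2\eta)\lambda$.

Condition (C2) is a semidefinite program of the kind used in sparse PCA [8], and it holds trivially when $A=\emptyset$. It measures coherence only after projection onto the span of $X_A$, where inner products are much smaller.

**Proposition 2.4.** Under (C1)–(C3), every $v$ supported on $A^c$ satisfies
$$\alpha(v):=\frac{Z(v)}{Z(0)}\,e^{-(1-\eta)\lambda\|v\|_1}\le1 .$$

*Proof.* Expanding the square,
$$\log\frac{Z(v)}{Z(0)}=\langle\bar r,Xv\rangle-\tfrac12\|P^\perp Xv\|^2+\Phi,\qquad\Phi=F(y-Xv)-F(y)+\langle\nabla F(y),Xv\rangle .$$
Since $F(x)$ depends only on $Px$, Lemma 2.2 gives $\Phi\le\psi(\|PXv\|^2)$, where
$$\psi(s)=\min\big\{2Vs,\;2\sqrt{V|A|s}\big\}.$$
By (C2),
$$\|PXv\|^2\le\frac{\|P^\perp Xv\|^2}{4V}+\frac{\eta^2\lambda^2\|v\|_1^2}{4V|A|}.$$
The function $\psi$ is increasing and concave with $\psi(0)=0$, hence subadditive. Apply its first branch to the first term and its second branch to the second. This gives $\Phi\le\frac12\|P^\perp Xv\|^2+\eta\lambda\|v\|_1$. By (C3), $\langle\bar r,Xv\rangle\le(1-2\eta)\lambda\|v\|_1$, and the claim follows. $\square$

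Let $\Omega$ be the product law on $\mathbb R^{A^c}$ with factors proportional to $\delta_0+we^{-\eta\lambda|x|}dx$. The posterior marginal of $v$ is proportional to $\alpha(v)\Omega(dv)$. Moreover $\alpha(0)=1$, and $q\le1/p$ gives
$$\Omega(v=0)\ge e^{-2/\eta},\qquad\mathbb E_\Omega\|v\|_1\le2/\eta^2.$$
So rejection sampling from $\Omega$ accepts with constant probability. To evaluate $\alpha(v)$ we use
$$F(y-Xv)-F(y)=-\mathbb E\big\langle X_Au-P(y-tXv),\,Xv\big\rangle,\qquad t\sim\mathrm{Unif}[0,1],\quad u\sim\pi_{y-tXv}.\tag{2.2}$$

> **Algorithm 2.1 (certified sampler).**
> 1. Let $\hat r$ be the residual of the Lasso $\min_\beta\frac12\|y-X\beta\|^2+\lambda_0\|\beta\|_1$, where $\lambda_0=\lambda+3\sqrt L$. Set $A=\{j:|X_j^\top\hat r|>(1-5\eta)\lambda\}$.
> 2. Abstain unless (C1) and (C2) hold.
> 3. For each $j\notin A$, estimate $X_j^\top\bar r$ from $N$ draws of $\pi_y$. If some estimates exceed $(1-3\eta)\lambda$ in absolute value, add those indices to $A$ and return to step 2.
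> 4. Draw $v\sim\Omega$. Estimate $\log\alpha(v)$ using $N$ draws in (2.2), and accept with probability $\min\{1,e^{\text{estimate}}\}$. Abstain after $\lceil e^{2/\eta}\log(1/\zeta)\rceil$ rejections.
> 5. Draw $u\sim\pi_{y-Xv}$ and return $(u,v)$.

**Lemma 2.5.** For a suitable $N=\mathrm{poly}(p,1/\zeta)$, Algorithm 2.1 is $\zeta$-certified. Its expected running time is polynomial in $n$, $p$, $1/\zeta$ and $\log(2+\|y\|)$.

*Proof.* There are three sources of error, and we make each at most $\zeta/3$.

First, by Lemma 2.2(1), the polynomially many draws from the laws $\pi_x$ can be coupled with exact draws.

Second, each draw in step 3 has variance at most $16V$, and there are at most $p+1$ rounds. By Chebyshev's inequality, all estimates are accurate to within $\eta\lambda$ except with probability $\zeta/3$. In that case (C3) holds whenever step 4 is reached.

Third, by Lemma 2.2(3), the estimate in step 4 has mean absolute error at most $2\|v\|_1\sqrt{V|A|/N}$. The map $s\mapsto\min\{1,e^s\}$ is $1$-Lipschitz and $\mathbb E_\Omega\|v\|_1\le2/\eta^2$. So all decisions can be coupled with those of the exact rejection sampler, except with probability $\zeta/3$.

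The exact rejection sampler, cut off after finitely many proposals, outputs a point of $E$ with probability at most $\pi(E\mid X,y)$. $\square$

### 2.3 Guarantee for Random Design

It remains to show that the checks pass on typical data.

**Theorem 2.6 (guarantee for the certified sampler).** Fix $\kappa,\varepsilon>0$ and take $\eta=\min\{\frac1{10},\frac{\varepsilon}{10\kappa}\}$. Put $a=1+k+p^{1-\kappa+\varepsilon}$. There is a constant $C$ such that if
$$n\ge C\big(a^{3/2}\sqrt{\log p}+a\log^3p\big),$$
then for every $k$-sparse $\beta^*$, Algorithm 2.1 abstains under (1.2) with probability at most $2\zeta+o(1)$.

*Proof.* Let $S=\operatorname{supp}\beta^*$.

*Screening.* We follow the primal-dual witness method [14]. Let $\hat\beta$ be the Lasso restricted to $S$, and let $\hat r$ be its residual, a function of $(X_S,\epsilon)$. Off the span of $X_S$, the vector $\hat r$ agrees with $\epsilon$. Inside that span its norm is at most $2\lambda_0\sqrt k=o(\sqrt n)$, by the optimality conditions and (1.3). Hence $\|\hat r\|^2=(1+o(1))n$ w.h.p.

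Given $(X_S,\epsilon)$, the variables $X_j^\top\hat r$ for $j\notin S$ are i.i.d. $\mathcal N(0,\|\hat r\|^2/n)$. W.h.p. they are all smaller than $\lambda_0$ in absolute value. Then $\hat\beta$ solves the full Lasso, and $\hat r$ is the unique residual computed in step 1.

The initial set $A_0$ contains $\operatorname{supp}\hat\beta$. The conditional mean of $|A_0\setminus S|$ is at most $p^{1-\kappa(1-5\eta)^2+o(1)}=o(p^{1-\kappa+\varepsilon})$. So $\bar A=A_0\cup S$ has size at most $a$ w.h.p. By (1.3),
$$\delta:=\|X_{\bar A}^\top X_{\bar A}-I\|\lesssim\sqrt{aL/n},$$
and (C1) holds for every $A\subset\bar A$.

Condition on $(X_S,\epsilon)$, all the numbers $X_j^\top\hat r$, the columns $X_{A_0}$, and the algorithm's random seeds. For $j\notin\bar A$ we then have
$$X_j=\frac{X_j^\top\hat r}{\|\hat r\|^2}\,\hat r+\tilde X_j,\qquad|X_j^\top\hat r|\le(1-5\eta)\lambda,\tag{2.3}$$
where the $\tilde X_j$ are independent $\mathcal N(0,I/n)$ vectors in $\hat r^\perp$.

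*Condition (C2).* Let $P_*$ project onto $\operatorname{span}(X_{\bar A},\hat r)$, which has dimension $b+1\le a+1$. Put $\gamma=b/(n-b-1)$, and for $i,j\notin\bar A$ define
$$W^\circ_{ij}=X_i^\top(P_*-\gamma P_*^\perp)X_j .$$
The direction $\hat r$ contributes at most $\lambda^2/\|\hat r\|^2$ to each entry. On $\hat r^\perp$, the matrix $P_*-\gamma P_*^\perp$ has trace zero, operator norm at most $1$, and squared Frobenius norm at most $2b$. Bernstein's inequality and a union bound give, w.h.p.,
$$\max_{i,j}|W^\circ_{ij}|\lesssim\frac{\sqrt{aL}+L}{n}.\tag{2.4}$$

Let $A\subset\bar A$. Split any $v$ supported on $A^c$ as $v_1+v_2$, with $v_1$ supported on $\bar A\setminus A$ and $v_2$ off $\bar A$. We have $\|PXv_1\|\le\delta\|v_1\|/\sqrt{1-\delta}$ and $\|P^\perp Xv_1\|\ge\sqrt{1-\delta}\,\|v_1\|$. Also $P^\perp Xv_1=(P_*-P)(Xv-Xv_2)$. Therefore
$$\|PXv_1\|\le2\delta\|P^\perp Xv_1\|\le2\delta\big(\|P^\perp Xv\|+\|P_*Xv_2\|\big).$$
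It follows that $\|PXv\|\le2\delta\|P^\perp Xv\|+2\|P_*Xv_2\|$. Next,
$$\|P_*Xv_2\|^2=\gamma\|P_*^\perp Xv\|^2+v_2^\top W^\circ v_2\le\gamma\|P^\perp Xv\|^2+v_2^\top W^\circ v_2 .$$
Combining the last two bounds,
$$\|PXv\|^2\le8(\delta^2+\gamma)\|P^\perp Xv\|^2+8\,v_2^\top W^\circ v_2 .$$
For large $C$ we have $8(\delta^2+\gamma)\le1/(4V)$. By (2.4) and $\lambda^2\asymp V$, the matrix $8W^\circ$, padded with zeros, then witnesses (C2) for every $A\subset\bar A$.

*The working set stays inside $\bar A$.* Consider a modified run in which step 3 may add only indices from $S$. It visits at most $k+1$ sets $A$, all determined by the variables we conditioned on.

For each such $A$, the vector $\bar r-\hat r$ lies in the span of $X_A$. By Lemma 2.2(3) and the Lasso optimality conditions,
$$\|\bar r-\hat r\|\le\|\nabla F(y)\|+\|P\hat r\|\le\sqrt{Va}+2\lambda_0\sqrt a\lesssim\sqrt{aL}.$$
By (2.3) and a union bound, w.h.p. $|X_j^\top(\bar r-\hat r)|\lesssim L\sqrt{a/n}=o(\lambda)$ for all these sets and all $j\notin\bar A$. Hence $|X_j^\top\bar r|\le(1-4\eta)\lambda$.

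Outside the error event of Lemma 2.5, which has probability at most $\zeta$, no such $j$ is flagged. The true run then equals the modified run and reaches step 4. The exact rejection sampler exhausts its proposals with probability at most $\zeta$. $\square$

For $\kappa>1$, taking $\varepsilon<\kappa-1$ reduces the requirement to $n\gtrsim k^{3/2}\sqrt{\log p}+k\log^3p$ (for $k\ge1$). No $\beta$-min condition or assumed warm start is needed, and the algorithm does not use $k$.

## 3. Hardness of Certification for General Slabs

We now let $g$ be any slab satisfying Assumption 1.2. The plan is to alter the design undetectably so that a sparse model overfits the noise and takes over the posterior. A certified sampler may not return an ordinary draw on the altered data. It then cannot return one on genuine data either.

### 3.1 Preliminaries: From Bias to Evidence

Let $M\in\{\pm1\}^{a\times p'}$, with rows divided into $K$ blocks of size $\ell=a/K$. Under $H_0$ the entries are independent and uniform. Under $H_1$, we also choose a set $R$ containing one uniform row from each block and a uniform set $T$ of $m$ columns, and set the entries in $R\times T$ to $+1$.

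**Assumption 3.1 (planted biclique).** If $a$ and $p'$ are polynomially related, $K=o(\sqrt a)$ and $m=o(\sqrt{p'})$, then every randomized polynomial-time test has advantage $o(1)$ between $H_0$ and $H_1$.

This is the $k$-part bipartite planted clique assumption of [4, Conjecture 2.3]. We need it only when both inequalities hold by polynomial factors.

The prior enters our argument through one lemma.

**Lemma 3.2.** Suppose Assumption 1.2 holds with $\lambda^2\le2L$ and $\rho\le1/4$. Put $C_1=2C_0+2$. If $\max_j\|X_j\|^2\le1+\omega$ with $\omega\ge0$, then for every $b\in\mathbb R^p$,
$$\log\int e^{-\frac12\|y-X\beta\|^2}\Pi(d\beta)\ge-\tfrac12\|y-Xb\|^2-2pq-(1+\omega)\big(C_1L\|b\|_0+\lambda\|b\|_1+\rho\|b\|^2\big).$$

*Proof.* The law $Q_t\propto e^{-(t-x)^2/2}g(dx)$ has mean $t+(\log h)'(t)$. This mean is continuous in $t$ and tends to $\pm\infty$ as $t\to\pm\infty$. So for each $b_j\ne0$ we can choose $t=b_j+s$ such that $Q_t$ has mean $b_j$. Then
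$$\begin{aligned}\mathrm{KL}(Q_t\|g)+\tfrac12\mathrm{Var}(Q_t)&=-\log h(t)-\tfrac12s^2\\&\le C_0L+\lambda|b_j|+\rho b_j^2+\big(\lambda|s|+\rho s^2-\tfrac12s^2\big)\\&\le C_0L+\lambda|b_j|+\rho b_j^2+\lambda^2 .\end{aligned}$$

Let $Q$ be the product of these laws, with $\delta_0$ in the coordinates where $b_j=0$. By Jensen's inequality, the left side of the claim is at least $-\frac12\mathbb E_Q\|y-X\beta\|^2-\mathrm{KL}(Q\|\Pi)$. We have
$$\mathbb E_Q\|y-X\beta\|^2=\|y-Xb\|^2+\sum_j\|X_j\|^2\,\mathrm{Var}_Q(\beta_j).$$
A zero coordinate contributes at most $-\log(1-q)\le2q$ to $\mathrm{KL}(Q\|\Pi)$. A nonzero one contributes at most $\log(1/q)+\mathrm{KL}(Q_t\|g)$. Summing gives the claim. $\square$

### 3.2 Planting a Hidden Mode

Fix $\kappa\in(0,1)$, and suppose that
$$\lambda^2\le2\kappa L,\qquad n=\lfloor p^\nu\rfloor,\qquad0<\nu<\nu_*(\kappa):=\min\Big\{\tfrac32(1-\kappa),\;1-\tfrac\kappa2\Big\}.\tag{3.1}$$
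The signal may be drawn from any efficiently samplable law, independently of $(X,\epsilon)$, provided that w.h.p.
$$\bar k:=1+pq+\|\beta^*\|_0+\lambda\|\beta^*\|_1+\rho\|\beta^*\|^2\le p^{\sigma_0}\quad\text{for a fixed }\sigma_0<\min\{\nu,1-\kappa\}.\tag{3.2}$$

Write $x\ll x'$ if $x/x'\le p^{-\Omega(1)}$. The inequality $\sigma/2+\min\{\sigma,\frac12\}>\nu$ holds at $\sigma=\nu$ because $\nu<1$, and at $\sigma=1-\kappa$ by (3.1). By continuity it holds for some $\sigma$ with $\sigma_0<\sigma<\min\{\nu,1-\kappa\}$. We can therefore choose integers $K,\ell,m$, each polynomial in $p$, with $a=K\ell\asymp p^\sigma$ and
$$\bar k\ll a\ll\min\{n,p^{1-\kappa}\},\qquad K\ll\sqrt a,\qquad m\ll\min\{a,\sqrt p\},\qquad n\ll Km.\tag{3.3}$$
Fix $\kappa'\in(\kappa,1-\sigma)$ and define the constants
$$\Delta=\sqrt{2\kappa'}-\sqrt{2\kappa},\qquad u_0=(C_1+2)/\Delta,\qquad c=1/(8u_0^2).$$

The reduction will compare the posterior mass of the *overfitting set* under the two hypotheses. This set and the normalized evidence are
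$$\mathcal O=\big\{\beta:\|y-X\beta\|^2\le\|\epsilon\|^2-a\big\},\qquad\mathcal Z=\int e^{\frac12\|\epsilon\|^2-\frac12\|y-X\beta\|^2}\,\Pi(d\beta).$$

**Lemma 3.3.** Under the model (1.2), $\pi(\mathcal O\mid X,y)\to0$ in probability.

*Proof.* Lemma 3.2 with $b=\beta^*$ gives $\mathcal Z\ge e^{-O(\bar kL)}$ w.h.p. For each $\beta$, the integrand in $\mathcal Z$ is a likelihood ratio, so it has mean $1$ over $\epsilon$. Put $s=\lceil a/L^2\rceil$. Since $\Pi(\|\beta\|_0\ge s)\le(epq/s)^s$ and $\bar k\ll a$, Markov's inequality gives
$$\pi(\|\beta\|_0\ge s\mid X,y)\le O_P(1)\,e^{O(\bar kL)}(epq/s)^s\to0 .$$

If $\|\beta\|_0<s$, then $X(\beta-\beta^*)$ lies in the span of $2s$ columns. So $\|\epsilon\|^2-\|y-X\beta\|^2$ is at most the squared norm of the projection of $\epsilon$ onto that span. A $\chi^2$ tail bound and a union bound over at most $p^{2s}$ spans show that this is $O(sL)=o(a)$ w.h.p. Hence $\beta\notin\mathcal O$. $\square$

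Here is the idea of the construction. Many columns are somewhat correlated with the noise. Their sum would improve the fit, but including all of them costs too much prior mass. A small random fraction of them, with larger coefficients, is affordable but leaves a large error. That error points in a random direction, so a few hidden columns can be aligned with it and cancel it.

> **Algorithm 3.1 (reduction).** Input: $M\in\{\pm1\}^{a\times p'}$ with $p'=\lfloor p/3\rfloor$.
> 1. Draw $\beta^*$, and pick disjoint sets $J_1,J_2$ of size $p'$ outside its support. Draw $\epsilon$ and all columns outside $J_2$ from (1.2). This determines $y=X\beta^*+\epsilon$.
> 2. Let $A$ consist of the $a$ indices $j\in J_1$ with the largest $X_j^\top\epsilon$.
> 3. Let $B\in\mathbb R^{a\times a}$ be block diagonal, with $\ell\times\ell$ blocks whose entries are i.i.d. $\mathrm{Bern}(c)-c$. Put $\Lambda=\|X_AB\|$ and $D=X_AB/\Lambda$.
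> 4. Index the columns of $M$ by $J_2$. Put $Y_{ij}=M_{ij}|G'_{ij}|$ and
> $$X_j=n^{-1/2}\big(DY_j+(I-DD^\top)^{1/2}G_j\big),\qquad j\in J_2,$$
> where $G$ and $G'$ have independent standard Gaussian entries.

**Lemma 3.4.** Under $H_0$, the triple $(X,\beta^*,\epsilon)$ has exactly the law (1.2). Under $H_1$, w.h.p. $\mathcal Z\ge e^{caL}$, and $\pi(\mathcal O\mid X,y)\to1$ in probability.

*Proof.* Under $H_0$ the vectors $Y_j$ are standard Gaussian. Given steps 1–3, the columns $X_j$ for $j\in J_2$ are therefore i.i.d. $\mathcal N(0,I/n)$.

Now assume $H_1$. The following facts hold w.h.p.

* $X_j^\top\epsilon\ge\sqrt{2\kappa'L}$ for all $j\in A$. Given a typical $\epsilon$, the number of such $j\in J_1$ is binomial with mean $p^{1-\kappa'+o(1)}\gg a$.
* $\|X_A\|\le2$, by (1.3) applied to $J_1$.
* $\Lambda\lesssim\sqrt\ell$. Each block of $B$ has independent, bounded, centered entries, so its norm is $O(\sqrt\ell)$ except with probability $2e^{-\ell}$ [20].
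* $\max_j\|X_j\|^2\le1+o(1)$. For $j\in J_2$, use $\sqrt n\|X_j\|\le\|G_j'\|+\|G_j\|$ and $a\ll n$.

The set $R$ selects one column from each block of $B$. Hence $B\mathbf 1_R=\xi-c\mathbf 1$, where $\xi\in\{0,1\}^A$ has i.i.d. $\mathrm{Bern}(c)$ entries. W.h.p. $\|\xi\|_0=(1+o(1))ca$. Define
$$b=\beta^*+U\xi-t\mathbf 1_T,\qquad U=u_0\sqrt L,\qquad t=\sqrt{\frac\pi2}\,\frac{U\Lambda\sqrt n}{m}.$$
The three terms of $b$ have disjoint supports. By (3.3),
$$t^2m\lesssim\frac{L\ell n}{m}=La\cdot\frac n{Km}\ll a,\qquad tm=\sqrt{m\cdot t^2m}\ll a.\tag{3.4}$$

*Fit.* Condition on steps 1–3 and on $(R,T)$. The vectors $Y_j$ for $j\in T$ are independent, with mean $\sqrt{2/\pi}\,\mathbf 1_R$ and covariance at most $I$. So
$$t\sum_{j\in T}X_j=UX_A(\xi-c\mathbf 1)+z,$$
where $z$ has mean zero and covariance at most $(t^2m/n)I$. By (3.4), both $\|z\|^2$ and $|\langle\epsilon,z\rangle|$ are $o(a)$ w.h.p. The terms in $\xi$ cancel, leaving $X(b-\beta^*)=cUX_A\mathbf 1-z$. Therefore
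$$\begin{aligned}\tfrac12\|\epsilon\|^2-\tfrac12\|y-Xb\|^2&=\langle\epsilon,cUX_A\mathbf 1-z\rangle-\tfrac12\|cUX_A\mathbf 1-z\|^2\\&\ge cUa\sqrt{2\kappa'L}-4c^2U^2a-o(a).\end{aligned}$$

*Prior cost.* In Lemma 3.2, the term $2pq$ and the contributions of $\beta^*$ and $t\mathbf 1_T$ are $o(a)$, by (3.2)–(3.4). Since $\rho\to0$, the contribution of $U\xi$ is at most
$$(1+o(1))\,ca\,\big(C_1L+\lambda U+\rho U^2\big)\le caL\big(C_1+u_0\sqrt{2\kappa}+o(1)\big).$$

Combining the two bounds,
$$\log\mathcal Z\ge caL\big(u_0\Delta-4cu_0^2-C_1-o(1)\big)=caL\big(\tfrac32-o(1)\big).$$
Outside $\mathcal O$ the integrand in $\mathcal Z$ is at most $e^{a/2}$. Hence $\pi(\mathcal O^c\mid X,y)\le e^{a/2-caL}\to0$. $\square$

### 3.3 The Threshold

The two lemmas combine into the lower bound.

**Theorem 3.5 (hardness of certified sampling).** Suppose that Assumptions 1.2 and 3.1 hold, together with (3.1) and (3.2). Then every polynomial-time $\zeta$-certified sampler abstains under (1.2) with probability at least $1-2\zeta-o(1)$.

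*Proof.* Let $\theta$ be the probability that the sampler returns a vector under (1.2). Given $M$, run Algorithm 3.1 and apply the sampler to $(X,y)$. Declare $H_0$ exactly when it returns a vector outside $\mathcal O$. This can be checked because the reduction knows $\epsilon$.

Under $H_0$, Definition 1.1 and Lemma 3.3 show that the output lies in $\mathcal O$ with probability at most $\zeta+o(1)$. So we declare $H_0$ with probability at least $\theta-\zeta-o(1)$. Under $H_1$, Definition 1.1 and Lemma 3.4 show that we declare $H_0$ with probability at most $\zeta+o(1)$. Assumption 3.1 forces $\theta\le2\zeta+o(1)$. $\square$

**Corollary 3.6 (sharp threshold).** Let $n=\lfloor p^\nu\rfloor$ with $0<\nu\le3/4$, and let $p^{-C_0}\le q\le1/p$. Fix $\varepsilon\in(0,\frac12)$, and put
$$\lambda_*=\sqrt{(2-\tfrac43\nu)\log p}\;\sim\;\sqrt{2\log(p/n^{2/3})}.$$

1. Under Assumption 3.1, for every slab with bias at most $(1-\varepsilon)\lambda_*$, every polynomial-time $\zeta$-certified sampler abstains with probability at least $1-2\zeta-o(1)$, already when $\beta^*=0$.
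2. For the Laplace slab with $\lambda=(1+\varepsilon)\lambda_*$, Algorithm 2.1 with a small enough $\eta$ abstains with probability at most $2\zeta+o(1)$, for every $\beta^*$ with $\|\beta^*\|_0\le n^{2/3-\varepsilon}$.

*Proof.* Put $\kappa_*=1-2\nu/3\ge\frac12$. Then $\nu_*(\kappa_*)=\nu$, and $\nu_*$ is strictly decreasing. So Theorem 3.5 applies with $\kappa=(1-\varepsilon)^2\kappa_*$, which gives (1). For (2), $\kappa=(1+\varepsilon)^2\kappa_*$ satisfies $1-\kappa<2\nu/3$. Theorem 2.6 with a small enough slack parameter then has $a^{3/2}\ll n$. $\square$

**Corollary 3.7 (diffuse and heavy-tailed slabs).** Suppose the slab has bias $o(\sqrt{\log p})$, $n=\lfloor p^\nu\rfloor$ for any $\nu\in(0,1)$, and $\bar k\le n^{1-\varepsilon}$ w.h.p. for a fixed $\varepsilon>0$. Under Assumption 3.1, the conclusion of Theorem 3.5 holds. In particular, any perfect sampler halts within a given polynomial time with probability $o(1)$.

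*Proof.* Take $\kappa$ small enough in Theorem 3.5. For perfect samplers take $\zeta=0$. $\square$

Corollary 3.7 covers the prior of [12]. It also covers the well-specified Gaussian model of [15, 16] whenever $k\le n^{1-\varepsilon}$ and $\tau\to\infty$ at most polynomially. For the prior of [12], Remark 2.3 shows that the range $\nu<1$ is sharp in the exponent.

**Remark 3.8.** Uncertified sampling is easy on many of these same instances. If $\beta^*=0$ and $pq\to0$, the likelihood ratio identity in Lemma 3.3 gives $\mathbb E\,\pi(\beta\ne0\mid X,y)\le pq/(1-pq)\to0$. Returning $0$ is then an accurate sampler, and the difficulty lies entirely in verifying that it is.

**Remark 3.9.** The reduction also applies to marginal likelihoods. We have $\mathbb E\mathcal Z=1$ under $H_0$, and $\mathcal Z\ge e^{caL}$ w.h.p. under $H_1$. So any polynomial-time upper bound on the log marginal likelihood that is valid for all inputs is loose by at least $a$ w.h.p. In the setting of Corollary 3.7, $a$ can be taken to be $n^{1-\varepsilon'}$ for any small fixed $\varepsilon'>0$.

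## 4. Discussion

The program of [12] turns statistical assumptions into sampling guarantees. Our results determine when those assumptions can be replaced by checks on the data. For $n\le p^{3/4}$, the least bias that allows this is $\lambda_*$, and the Laplace slab attains it.

This bias has a statistical cost. A Laplace slab displaces the posterior of a large coefficient by about $\lambda$ standard errors. The Bernstein–von Mises theorem in [6] that justifies credible sets requires $\lambda\to0$, and the selection theory in [7] uses diffusing slabs. Certification for $n\le p^{1-\varepsilon}$ requires $\lambda\gtrsim\sqrt{\log p}$. So, under the planted biclique conjecture, the priors favored for uncertainty quantification are ones whose posterior computations cannot be efficiently verified.

Two questions remain open. For $3/4<\nu<1$, our bounds place the critical bias between $\sqrt{4\log(p/n)}$ and $\sqrt{2\log(p/n^{2/3})}$, so the constant is undetermined there. Also, Algorithm 2.1 reaches any accuracy $\zeta>0$ but is not exact, and we do not know whether perfect simulation has the same threshold.
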